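# A projective splitting algorithm for pseudomonotone mixed variational inequalities: when weak continuity can be dropped

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Zou gave a weak convergence theorem for a projective splitting algorithm for solvable generalized mixed variational inequalities in Hilbert spaces. Their mapping $T$ has weakly compact convex values, is pseudomonotone with respect to a convex function $f$, and is weak-to-weak upper semicontinuous. We study this algorithm, with its proximal step written as a single inclusion, assuming only norm-to-weak upper semicontinuity. The proximal step then always has a solution, and the iterates converge weakly to a solution if $f$ is nowhere affine on the feasible set $X$. For such $f$ and single-valued $T$, quasimonotonicity with respect to $f$ is enough. When $X\subset\operatorname{int}(\operatorname{dom}f)$ the criterion is exact: unless $f$ is nowhere affine or $X$ is boundedly compact, the algorithm fails for some Lipschitz pseudomonotone mapping. We also obtain norm convergence in the pseudomonotone case for arbitrary $X$ and $f$, using summable relaxation factors, vanishing errors and proximal parameters tending to infinity.

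**Mathematics Subject Classification:** 47J20; 47J25; 49J40; 65K15.

**Keywords:** projective splitting method, generalized mixed variational inequality, pseudomonotonicity, quasimonotonicity, demiclosedness

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $X\subset H$ is closed and convex, and $f:H\to(-\infty,+\infty]$ is lower semicontinuous and convex, with $D=X\cap\operatorname{dom}f\ne\emptyset$. Given $T:X\to2^H$, the generalized mixed variational inequality problem asks for $x^*\in D$ and $w^*\in T(x^*)$ with

$$\langle w^*,y-x^*\rangle+f(y)-f(x^*)\ge0\qquad\forall y\in X.\tag{1.1}$$

We write $S$ for its solution set. The choice $T=0$ gives convex minimization, and $f=0$ gives the usual set-valued variational inequality.

For maximal monotone problems, the proximal point method [2] and its hybrid projection variants [3,4] converge weakly. Two facts lie behind this. The proximal subproblem is always solvable, and a weak limit of points whose residuals tend to zero is a solution. The second fact is called demiclosedness.

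Without monotonicity, both facts are usually secured by extra hypotheses. Iusem and Sosa [5] obtain solvability of the subproblem from undermonotonicity; see [6] for other surjectivity criteria. Weak continuity is used for pseudomonotone problems by Tam, Yao and Yen [7], Vuong [8], and Boţ, Csetnek and Vuong [9]. For quasimonotone problems, Liu and Yang [10] also require a solution of the dual problem and restrict the zeros of $T$. Demiclosedness itself appears as a hypothesis in recent work on nonmonotone proximal methods [11].

Another family of methods stores all earlier separating half-spaces, so that the subproblems grow with the iteration count. Given a dual solution, such methods need no monotonicity; see [12] in finite dimensions and [13] under joint weak continuity. Bauschke, Chen and Wang [14] showed that this device avoids demiclosedness for fixed point problems.

The closest work to ours is that of Xia and Zou [1], whose method uses one inexact proximal step and one hyperplane per iteration. Their main result [1, Theorem 5.4] asserts weak convergence when $S\neq\emptyset$, $X\subset\operatorname{int}(\operatorname{dom}f)$, and $T$ is pseudomonotone with respect to $f$ and weak-to-weak upper semicontinuous with weakly compact convex values. This continuity hypothesis excludes many Lipschitz mappings, and it is natural to ask when it is needed.

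We answer this question for their method, with the two equations of its proximal step replaced by their sum (Remark 3.1 explains why). Assume that $S\ne\emptyset$ and that $T$ is pseudomonotone with respect to $f$ and *norm*-to-weak upper semicontinuous, with nonempty weakly compact convex values. We prove the following.

1. Every proximal step has an exact solution (Theorem 3.1).
2. Under the parameter conditions of [1], the iterates converge weakly to a solution if $f$ is nowhere affine on $X$. For such $f$, a single-valued $T$ need only be quasimonotone with respect to $f$, with no assumption on the dual problem or on the zeros of $T$ (Theorem 5.2). The same theorem contains [1, Theorem 5.4], and it does not require $X\subset\operatorname{int}(\operatorname{dom}f)$.
3. If $X\subset\operatorname{int}(\operatorname{dom}f)$, weak convergence holds for all such pseudomonotone $T$ exactly when $f$ is nowhere affine on $X$ or $X$ is boundedly compact (Corollary 6.1).
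4. With summable relaxation factors, vanishing errors and proximal parameters tending to infinity, the proximal points converge in norm to a solution for every $X$ and $f$ (Theorem 5.3).

## 2 Preliminaries

Put $h=f+\psi_X$, where $\psi_X$ is the indicator function of $X$. Then $\operatorname{dom}h=D$, and $x\in S$ if and only if $0\in T(x)+\partial h(x)$. We write $P_C$ for the projection onto a closed convex set $C$, and $B(x,r)$ for a closed ball. The set $X$ is *boundedly compact* if its intersection with every closed ball is compact. Standard facts on monotone operators are taken from [15].

We use two continuity conditions.

**(U)** $T$ has nonempty weakly compact convex values and is upper semicontinuous from the norm topology to the weak topology.

**(W)** If $x^k\rightharpoonup x$ in $X$ and $w^k\in T(x^k)$, then a subsequence of $\{w^k\}$ converges weakly to a point of $T(x)$.

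Assume (U) for the rest of this section. For $x,y\in X$, at least one of which lies in $D$, set

$$F(x,y)=\max_{w\in T(x)}\langle w,y-x\rangle+h(y)-h(x),\qquad G(x,y)=\min_{w\in T(x)}\langle w,y-x\rangle+h(y)-h(x).$$

For $x\in D$, the function $F(x,\cdot)$ is convex and weakly lower semicontinuous. If $w\in T(x)$ and $g\in\partial h(x)$, then

$$F(x,y)\ge\langle w,y-x\rangle+h(y)-h(x)\ge\langle w+g,y-x\rangle.\tag{2.1}$$

The *dual solution set* $M=\{p\in D:F(y,p)\le0\ \ \forall y\in D\}$ is closed and convex.

**Definition 2.1.** The mapping $T$ is

(i) *pseudomonotone with respect to $f$* if $F(x,y)\ge0$ implies $F(y,x)\le0$ for all $x,y\in D$;

(ii) *quasimonotone with respect to $f$* if $F(x,y)>0$ implies $F(y,x)\le0$ for all $x,y\in D$.

Property (i) is the one used in [1]. It implies both (ii) and $S\subset M$.

**Definition 2.2.** The function $f$ is *nowhere affine on $X$* if it is affine on none of the convex sets

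$$V(y_0,\varepsilon)=\{y\in X:\|y-y_0\|<\varepsilon,\ f(y)<f(y_0)+\varepsilon\},\qquad y_0\in D,\ \varepsilon>0.$$

If $f$ is finite and continuous on $X$, this says that $f$ is affine on no nonempty relatively open convex subset of $X$.

**Lemma 2.1** (Fan [16,17]). Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space.

(i) Let $Y$ be a nonempty convex set. If $\varphi:K\times Y\to\mathbb R$ is upper semicontinuous and concave in the first variable and convex in the second, then $\max_K\inf_Y\varphi=\inf_Y\max_K\varphi$.

(ii) If $\varphi:K\times K\to\mathbb R$ is upper semicontinuous in the first variable, convex in the second and zero on the diagonal, then some $x\in K$ satisfies $\varphi(x,y)\ge0$ for all $y\in K$.

**Lemma 2.2.**

(i) The conclusion of (W) holds whenever $x^k\to x$ in norm. Condition (W) itself holds if $X$ is boundedly compact or $T$ is weak-to-weak upper semicontinuous.

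(ii) For $y\in H$, the function $x\mapsto\max_{w\in T(x)}\langle w,y-x\rangle$ is norm upper semicontinuous on $X$, and the corresponding minimum is norm lower semicontinuous. In particular, $F(\cdot,y)$ is norm upper semicontinuous on $X$ for $y\in D$.

(iii) If $x\in D$, $b\in H$ and $F(x,y)\ge\langle b,y-x\rangle$ for all $y\in D$, then $b\in T(x)+\partial h(x)$.

*Proof.* An upper semicontinuous mapping with compact values in a Hausdorff space has a closed graph and sends compact sets to compact sets. Applying this to $\{x\}\cup\{x^k:k\ge0\}$ gives (i). If $x^k\to x$ and $w^k\rightharpoonup w$, then $\langle w^k,y-x^k\rangle\to\langle w,y-x\rangle$, so (ii) follows from (i). For (iii), apply Lemma 2.1(i) on $T(x)\times D$ to $\langle w-b,y-x\rangle+h(y)-h(x)$. ∎

**Lemma 2.3.**

(i) If $x\in D\setminus S$, there is $y\in D$ such that $y_t=x+t(y-x)$ satisfies $G(y_t,x)>0$ for all small $t>0$. Consequently $M\subset S$.

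(ii) If $x\in X$, $y_0\in D$ and $G(y_0,x)>0$, then $G(\cdot,x)>0$ on some $V(y_0,\varepsilon)$.

*Proof.* (i) By Lemma 2.2(iii), $F(x,y)<0$ for some $y\in D$. Convexity of $h$ gives

$$G(y_t,x)\ge-t\Big[\max_{u\in T(y_t)}\langle u,y-x\rangle+h(y)-h(x)\Big].$$

By Lemma 2.2(i), the upper limit of the bracket as $t\downarrow0$ is at most $F(x,y)<0$. Since $F\ge G$, we also get $x\notin M$.

(ii) If $x\notin D$, then $G(\cdot,x)=+\infty$ on $D$. Otherwise, combine the lower semicontinuity in Lemma 2.2(ii) with the bound $-h(y)>-h(y_0)-\varepsilon$ on $V(y_0,\varepsilon)$. ∎

## 3 Projective splitting method

Fix a tolerance $\sigma\in[0,1)$, proximal parameters $\mu_k>0$ and relaxation factors $\rho_k\in(0,2)$.

**Algorithm 3.1.**

*Step 0.* Choose $z^0\in H$ and put $k=0$.

*Step 1 (proximal step).* Find $x^k\in D$, $w^k\in T(x^k)$ and $g^k\in\partial h(x^k)$ such that $v^k=w^k+g^k$ and $\xi^k=\mu_kv^k+x^k-z^k$ satisfy

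$$\|\xi^k\|^2\le\sigma^2\big(\mu_k^2\|v^k\|^2+\|z^k-x^k\|^2\big).\tag{3.1}$$

*Step 2 (projection step).* If $v^k=0$, stop, since $x^k\in S$. Otherwise put

$$s_k=\frac{\langle v^k,z^k-x^k\rangle}{\|v^k\|},\qquad z^{k+1}=z^k-\rho_ks_k\frac{v^k}{\|v^k\|}.\tag{3.2}$$

*Step 3.* Increase $k$ by one and go to Step 1.

A step is *exact* if $\xi^k=0$. Exact steps are admissible for every $\sigma$, and they give $z^{k+1}=z^k+\rho_k(x^k-z^k)$.

**Remark 3.1.** Xia and Zou use parameters $\lambda_k$ and $\alpha_k\in(0,2)$, which correspond to $\mu_k=\lambda_k/\alpha_k$. They impose two equations, one for $g^k$ and one for $w^k$, with a common residual. Adding these equations turns their tolerance into (3.1), so every run of their algorithm is a run of Algorithm 3.1. The two equations cannot always be met separately. For $H=X=\mathbb R$, $f=0$, $T(x)=x$ and $\lambda_k=\alpha_k=1$, they read $x^k=z^k+\zeta$ and $x^k=\zeta$, which forces $z^k=0$. We therefore use the summed form.

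**Remark 3.2.** If $T$ is single-valued and $L$-Lipschitz on $H$ and $\mu_kL\le\sigma$, one may take the explicit step $x^k=(I+\mu_k\partial h)^{-1}(z^k-\mu_kTz^k)$. Indeed, it gives $\xi^k=\mu_k(Tx^k-Tz^k)$, which satisfies (3.1).

To solve Step 1 in general we use finite-dimensional approximation. The next lemma shows that quasimonotonicity forces the approximations to converge in norm.

**Lemma 3.1.** Let $T$ satisfy (U) and be quasimonotone with respect to $f$. Let $(x_i)$ be a bounded net in $D$ with $x_i\rightharpoonup\bar x$, let $z_i\to z$ in norm, and let $\mu_i>0$. Suppose that each $y\in D$ satisfies

$$F(x_i,y)\ge\mu_i^{-1}\langle z_i-x_i,y-x_i\rangle\quad\text{for all large }i.\tag{3.3}$$

Then $x_i\to\bar x$ in norm.

*Proof.* Otherwise, pass to a subnet with $\|x_i-\bar x\|^2\to c>0$. Then

$$\langle z_i-x_i,y-x_i\rangle\to\langle z-\bar x,y-\bar x\rangle+c.$$

Let $\Omega$ be the set of $y\in D$ for which this limit is positive. For $y\in\Omega$, (3.3) gives $F(x_i,y)>0$ for large $i$. Hence $F(y,x_i)\le0$ for large $i$, and weak lower semicontinuity yields $F(y,\bar x)\le0$.

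Since $x_j\rightharpoonup\bar x$, we have $x_j\in\Omega$ for large $j$. Therefore

$$F(x_j,\bar x)\le0\quad\text{for all large }j.$$

In particular $\bar x\in D$, and so $\bar x\in\Omega$. But then $F(x_j,\bar x)>0$ for large $j$, a contradiction. ∎

**Theorem 3.1.** Let $T$ satisfy (U) and be quasimonotone with respect to $f$, and let $M\ne\emptyset$. Then $I+\mu(T+\partial h)$ is onto $H$ for every $\mu>0$, so Step 1 always has an exact solution. In particular, this holds if $T$ satisfies (U), is pseudomonotone with respect to $f$, and $S\ne\emptyset$.

*Proof.* Fix $z\in H$ and $p\in M$. For each finite set $\Lambda\subset D$ containing $p$, Lemmas 2.1(ii) and 2.2(ii) give $x_\Lambda\in\operatorname{co}\Lambda$ with

$$F(x_\Lambda,y)\ge\mu^{-1}\langle z-x_\Lambda,y-x_\Lambda\rangle\qquad\forall y\in\operatorname{co}\Lambda.$$

Taking $y=p$ gives $\langle z-x_\Lambda,p-x_\Lambda\rangle\le0$, hence $\|x_\Lambda-z\|\le\|p-z\|$.

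Order the sets $\Lambda$ by inclusion. A subnet of $(x_\Lambda)$ converges weakly to some $\bar x\in X$, and by Lemma 3.1 it converges in norm. Lemma 2.2(ii) then gives

$$F(\bar x,y)\ge\mu^{-1}\langle z-\bar x,y-\bar x\rangle\qquad\forall y\in D.$$

The left side would be $-\infty$ if $\bar x\notin D$, so $\bar x\in D$. By Lemma 2.2(iii), $(z-\bar x)/\mu\in T(\bar x)+\partial h(\bar x)$. ∎

## 4 Preliminary results for the iterative sequence

We shall refer to the following assumptions.

**(A₁)** $S\ne\emptyset$.

**(A₂)** $T$ satisfies (U).

**(A₃)** $\inf_k\mu_k>0$, and $0<R_1\le\rho_k\le R_2<2$ for some constants $R_1,R_2$.

The parameter conditions of [1] imply (A₃).

**Remark 4.1.** For any $y\in D$, the set $V(y_0,\varepsilon)$ contains an initial part of the segment from $y_0$ to $y$. Hence the following functions are nowhere affine on $X$:

- any strictly convex $f$, if $D$ has more than one point;
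- $\|Kx-b\|^2$, if the bounded linear operator $K$ is not constant on $X$;
- the norm, if $X=H$ and $\dim H\ge2$.

The $\ell^1$-norm on $X=\ell^2$ is also nowhere affine. Indeed, $V(y_0,\varepsilon)$ contains $y_0+te_n$ for $|t|<\varepsilon$, and some coordinate of $y_0$ has modulus less than $\varepsilon$.

**Example 4.1.** Let $X=H=\ell^2$, $f(x)=x_1^2$ and $T(x)=\|x\|\nabla f(x)$. Convexity gives $F(x,y)\le(1+\|x\|)(f(y)-f(x))$. Thus $F(x,y)\ge0$ implies $f(y)\ge f(x)$, which implies $F(y,x)\le0$. So $T$ is pseudomonotone with respect to the nowhere affine function $f$, and (A₁) and (A₂) hold. However, $T$ is not weakly continuous, because $T(e_1+e_n)=\sqrt2\,T(e_1)$ for $n\ge2$. The points $e_1+10e_2$ and $2e_1$ show that $T+\nabla f$ is not monotone.

The next estimates are standard [1,3,4].

**Theorem 4.1.** Assume (A₂), let $p\in M$, and consider an infinite run of Algorithm 3.1. Then

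$$(1-\sigma^2)\max\{\|z^k-x^k\|,\tfrac12\mu_k\|v^k\|\}\le s_k\le\|z^k-p\|,\tag{4.1}$$

$$\|z^{k+1}-p\|^2\le\|z^k-p\|^2-\rho_k(2-\rho_k)s_k^2.\tag{4.2}$$

In particular, $\{z^k\}$ and $\{x^k\}$ are bounded. If (A₃) holds, then $z^k-x^k\to0$ and $v^k\to0$.

*Proof.* Expanding (3.1) gives

$$2\mu_k\langle v^k,z^k-x^k\rangle\ge(1-\sigma^2)\big(\mu_k^2\|v^k\|^2+\|z^k-x^k\|^2\big).$$

The sum in parentheses is at least $2\mu_k\|v^k\|\|z^k-x^k\|$ and at least $\mu_k^2\|v^k\|^2$. This proves the left inequality in (4.1).

By (2.1), $\langle v^k,p-x^k\rangle\le F(x^k,p)\le0$. Hence $\langle v^k,z^k-p\rangle\ge s_k\|v^k\|$. This gives the right inequality in (4.1) and, with (3.2), gives (4.2). Under (A₃), summing (4.2) shows that $s_k\to0$, and (4.1) yields the last assertion. ∎

## 5 Convergence analysis

We first prove a demiclosedness principle that does not depend on the algorithm. For $f=0$, it is known that quasimonotone mappings behave much like pseudomonotone ones away from their zeros; see [10,18]. The argument below is in that spirit. It shows that the corresponding degeneracy can occur only where $f$ is affine.

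**Theorem 5.1.** Let $T$ satisfy (U) and be quasimonotone with respect to $f$. Suppose that $x^k\rightharpoonup\hat x$, $w^k\in T(x^k)$, $g^k\in\partial h(x^k)$ and $w^k+g^k\to0$.

(i) If $f$ is nowhere affine on $X$, then $G(y,\hat x)\le0$ for all $y\in D$, and $\hat x\in S$.

(ii) If (W) holds, then $\hat x\in S$.

*Proof.* Put $\varphi_k(y)=\langle w^k,y-x^k\rangle+h(y)-h(x^k)$. By (2.1),

$$\liminf_k\varphi_k(y)\ge0\qquad\forall y\in D.\tag{5.1}$$

Let $y\in D$ satisfy $G(y,\hat x)>0$. Then $F(y,\hat x)>0$, so $F(y,x^k)>0$ for large $k$ by weak lower semicontinuity. Quasimonotonicity gives $\varphi_k(y)\le F(x^k,y)\le0$ for these $k$. Together with (5.1), this shows that

$$y\in D,\quad G(y,\hat x)>0\quad\Longrightarrow\quad\varphi_k(y)\to0.\tag{5.2}$$

(i) Suppose that $G(y_0,\hat x)>0$ for some $y_0\in D$. By Lemma 2.3(ii) and (5.2), $\varphi_k\to0$ pointwise on some $V(y_0,\varepsilon)$. On this set, $f$ is therefore the pointwise limit of the affine functions $f-\varphi_k$. So $f$ is affine there, contrary to the hypothesis. Hence $G(\cdot,\hat x)\le0$ on $D$. This forces $\hat x\in D$, and Lemma 2.3(i) gives $\hat x\in S$.

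(ii) Pass to a subsequence with $w^k\rightharpoonup w\in T(\hat x)$. By (5.1), $\{h(x^k)\}$ is bounded above, so $\hat x\in D$. Suppose that $\hat x\notin S$, and take $y_t$ from Lemma 2.3(i). For small $t>0$ and every $y'\in D$, (5.1) and (5.2) give

$$\langle w,y'-y_t\rangle+h(y')-h(y_t)=\lim_k\big(\varphi_k(y')-\varphi_k(y_t)\big)\ge0.$$

Letting $t\downarrow0$ and using the lower semicontinuity of $h$, we obtain $\hat x\in S$, a contradiction. ∎

**Theorem 5.2.** Assume (A₁)–(A₃) and one of the following.

(a) $f$ is nowhere affine on $X$, and $T$ is pseudomonotone with respect to $f$.

(b) $f$ is nowhere affine on $X$, and $T$ is single-valued and quasimonotone with respect to $f$.

(c) $T$ is pseudomonotone with respect to $f$ and satisfies (W).

Then Step 1 of Algorithm 3.1 can always be carried out. Every run either stops at a solution or generates sequences $\{x^k\}$ and $\{z^k\}$ that converge weakly to the same solution of (1.1).

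*Proof.* We first show that $S=M$. Lemma 2.3(i) gives $M\subset S$. In cases (a) and (c), pseudomonotonicity gives $S\subset M$. In case (b), let $x\in S$ and apply Theorem 5.1(i) to the constant sequences $x^k=x$, $w^k=Tx$, $g^k=-Tx$. Since $F=G$, we obtain $x\in M$.

Thus $M\neq\emptyset$, and Theorem 3.1 shows that Step 1 is solvable.

Consider an infinite run. By Theorem 4.1, both sequences are bounded, they have the same weak accumulation points, and $v^k\to0$. By Theorem 5.1, these accumulation points lie in $S=M$.

We finish with Opial's argument. Let $p$ and $p'$ be two of these points. By (4.2), both $\|z^k-p\|^2$ and $\|z^k-p'\|^2$ converge, so $\langle z^k,p-p'\rangle$ converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$. Hence $p=p'$. ∎

By Lemma 2.2(i) and Remark 3.1, case (c) contains [1, Theorem 5.4]. Outside the parameter range (A₃), Lemma 3.1 gives a result for all $X$ and $f$. It is a Tikhonov-type theorem (compare [7]) that needs no weak continuity.

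**Theorem 5.3.** Assume (A₁) and (A₂), and let $T$ be pseudomonotone with respect to $f$. Consider an infinite run with $\mu_k\to\infty$, $\sum_k\rho_k<\infty$ and $\xi^k\to0$. Then $\{z^k\}$ converges in norm to a point $z$, and $\{x^k\}$ converges in norm to $P_Sz$.

*Proof.* Here $S=M$. By Theorem 4.1, $\{s_k\}$ and $\{x^k\}$ are bounded. Since $\|z^{k+1}-z^k\|=\rho_ks_k$, the sequence $\{z^k\}$ has a norm limit $z$. By (2.1),

$$F(x^k,y)\ge\mu_k^{-1}\langle z^k+\xi^k-x^k,y-x^k\rangle\qquad\forall y\in D.\tag{5.3}$$

By Lemma 3.1, every weakly convergent subsequence of $\{x^k\}$ converges in norm. Let $\bar x$ be the limit of one. Passing to the limit in (5.3) and using Lemma 2.2(ii) and (iii), we get $\bar x\in S$. For $y\in S=M$, the left side of (5.3) is nonpositive, so $\langle z-\bar x,y-\bar x\rangle\le0$. Thus $\bar x=P_Sz$, and the whole sequence converges. ∎

## 6 Sharpness of the convergence conditions

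We now construct a counterexample whenever $X\subset\operatorname{int}(\operatorname{dom}f)$, $f$ has an affine piece and $X$ is not boundedly compact. It combines three known ideas:

- proximal steps with square-summable parameters need not converge for a plane rotation [19];
- a path through successive coordinate planes can converge weakly but not in norm [20,21];
- a self-contracted path can be made into a monotone flow by slowing it down (compare [22]).

The task is to place such a path inside an arbitrary $X$ while keeping $T$ Lipschitz and pseudomonotone with respect to the given $f$.

**Lemma 6.1.** Let $Y\subset H$ be bounded, closed, convex and not compact. There are $p\in Y$, $s>0$ and an orthonormal sequence $\{e_n\}_{n\ge1}$ such that $Y$ contains $p\pm se_1$, $p\pm se_2$ and every $p+se_n$.

*Proof.* After a translation, $Y$ contains $0$ and a weakly null sequence whose norms are at least some $c>0$. The projections of this sequence onto any finite-dimensional subspace tend to zero. We can therefore choose a subsequence $\{y_n\}$ inductively so that the projection of $y_n$ onto $\operatorname{span}\{y_1,\dots,y_{n-1}\}$ has norm at most $c/2$ and equals $\sum_{i<n}c_{ni}y_i$ with $|c_{ni}|\le2^{-i}$.

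The vectors $\tilde y_n=y_n-\sum_{i<n}c_{ni}y_i$ are mutually orthogonal and have norm at least $c/2$. Put $e_n=\tilde y_n/\|\tilde y_n\|$ and $p=\frac14\sum_i2^{-i}y_i$.

The set $Y$ contains every sum $\sum_it_iy_i$ with $t_i\ge0$ and $\sum_it_i\le1$. For every $n$, the point $p+t\tilde y_n$ has this form when $0\le t\le\frac14$. For $n=1,2$, it also has this form for small negative $t$. Hence any sufficiently small $s>0$ works. ∎

Given such a sequence, put $H_0=\operatorname{span}\{e_1,e_2\}$ and $H_1=H_0^\perp$. Let $C\subset H_1$ be the closed convex hull of $0$ and the quarter circles

$$\{\cos\beta\,e_n+\sin\beta\,e_{n+1}:0\le\beta\le\pi/2\},\qquad n\ge3.$$

**Lemma 6.2.** There are a nonexpansive mapping $N:H_1\to C$ with $N0=0$ and a solution $q:[0,\infty)\to C$ of $q'=Nq-q$ such that

$$\liminf_{t\to\infty}\|q(t)-x\|\ge\tfrac45\qquad\forall x\in H_1.\tag{6.1}$$

*Proof.* *A polygon.* Divide each quarter circle into finitely many arcs so that the successive angles $\delta_0,\delta_1,\dots$ satisfy $\sum_j\delta_j^2\le\frac1{10}$. Let $c_0=e_3,c_1,\dots$ be the division points in order. Put

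$$r_0=1,\qquad r_{j+1}=r_j\cos^2\delta_j,\qquad p_j=r_jc_j,\qquad\Delta_j=p_{j+1}-p_j.$$

The numbers $r_j$ decrease strictly and are at least $\frac9{10}$.

Write $c_{j+1}=\cos\beta\,e_n+\sin\beta\,e_{n+1}$ with $0<\beta\le\pi/2$, and let $\nu=-\sin\beta\,e_n+\cos\beta\,e_{n+1}$. Then $\nu\perp c_{j+1}$, and $\langle\nu,c_m\rangle\ge0$ for all $m\ge j+1$. Since $c_j=\cos\delta_j\,c_{j+1}-\sin\delta_j\,\nu$, we have

$$\Delta_j=r_j\sin\delta_j\,\nu-\kappa_jc_{j+1},\qquad\kappa_j=r_j\cos\delta_j-r_{j+1}>0.$$

It follows that

$$\langle\Delta_j,p_m-p_{j+1}\rangle\ge\kappa_j(r_{j+1}-r_{j+2})>0\qquad(m\ge j+2),\tag{6.2}$$

$$\langle\Delta_j,x\rangle\le\langle\Delta_j,p_{j+1}\rangle<0\qquad(x\in[p_j,p_{j+1}]).\tag{6.3}$$

Put $n_j=\Delta_j/\|\Delta_j\|$. The vertices are bounded, so by (6.2) there is $\chi_j\in(0,1]$ such that the convex cone $\{v:\langle n_j,v\rangle\ge\chi_j\|v\|\}$ contains $\Delta_j$ and all $p_m-p_{j+1}$ with $m\ge j+1$. This cone therefore contains $y-x$ whenever $x\in[p_j,p_{j+1}]$ and $y$ lies on a later segment.

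*A monotone set.* Choose speeds $\omega_j>0$ with

$$\omega_j\le\|\Delta_j\|,\qquad\omega_{j+1}\le\chi_j\omega_j,\qquad\sum_j\omega_j\le\tfrac1{20},$$

and put $b_j=-\omega_jn_j$. If $x$ lies on segment $j$ and $y$ lies on segment $m>j$, then

$$\langle b_j-b_m,x-y\rangle\ge(\chi_j\omega_j-\omega_m)\|x-y\|\ge0.$$

Also $\langle b_j,x\rangle\ge0$ by (6.3). Thus $(0,0)$ and the pairs $(x,b_j)$, $x\in[p_j,p_{j+1}]$, form a monotone set. Extend it to a maximal monotone operator $\mathcal B$ on $H_1$. By Minty's theorem, $N=P_C(I+\mathcal B)^{-1}$ is defined on all of $H_1$ and is nonexpansive. It satisfies $N0=0$, and $N(x+b_j)=x$ for $x\in[p_j,p_{j+1}]$.

*The trajectory.* Let $q_0$ start at $p_0$ and traverse segment $j$ with velocity $-b_j$. Each segment takes at least one unit of time. Before the last unit of time on segment $j$, we have $q_0(t)=q_0(t+1)+b_j$, so $Nq_0(t)-q_0(t)=q_0'(t)$. During that last unit,

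$$\|Nq_0-q_0\|=\|Nq_0-N(q_0+b_j)\|\le\omega_j.$$

Hence $\int_0^\infty\|q_0'+q_0-Nq_0\|\,dt\le2\sum_j\omega_j\le\frac1{10}$.

Let $q$ solve $q'=Nq-q$ with $q(0)=p_0$. Since $I-N$ is monotone, $\|q(t)-q_0(t)\|\le\frac1{10}$ for all $t$. The formula

$$q(t)=e^{-t}p_0+\int_0^te^{s-t}Nq(s)\,ds$$

shows that $q(t)\in C$. Finally, $q_0(t)\rightharpoonup0$, and $\|q_0(t)\|\ge\frac9{10}$ because, by (6.3), the norm decreases along each segment. Thus $\liminf_t\|q_0(t)-x\|\ge\frac9{10}$ for every $x$, and (6.1) follows. ∎

**Theorem 6.1.** Suppose that $X\subset\operatorname{int}(\operatorname{dom}f)$, that $X$ is not boundedly compact, and that $f$ is affine on a nonempty relatively open convex set $V\subset X$. Fix $0<\mu_-\le\mu_+<\infty$ and $R_1\in(0,2)$.

Then there are $z^0\in X$ and a Lipschitz mapping $T:H\to H$, pseudomonotone with respect to $f$ on $X$ and with $S\ne\emptyset$, such that the following holds. Every run from $z^0$ with exact steps, $\mu_k\in[\mu_-,\mu_+]$ and $\rho_k\in[R_1,2)$ is infinite. Neither $\{x^k\}$ nor $\{z^k\}$ converges weakly, and none of their weak accumulation points is a solution.

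*Proof.* *Normalization.* The graph of $f$ over $V$ is convex and does not meet the nonempty interior of $\operatorname{epi}f$. Separate these two sets. The separating hyperplane is not vertical, because $V\subset\operatorname{int}(\operatorname{dom}f)$. We obtain a continuous affine function $\ell\le f$, with gradient $a$, that equals $f$ on $V$. Put $h_0=h-\ell\ge0$.

Choose $y_0\in V$ and $\varepsilon>0$ with $X\cap B(y_0,2\varepsilon)\subset V$. The set $Y=X\cap B(y_0,\varepsilon)$ is not compact, since by convexity every bounded subset of $X$ lies in a dilate of $Y$ about $y_0$. Apply Lemma 6.1 to $Y$.

Let $Q$ be the sum of $C$ and the closed unit disk of $H_0$. Then $Q\subset3\,\overline{\operatorname{co}}\{\pm e_1,\pm e_2,e_3,e_4,\dots\}$. So for small $r>0$ we have $p+rQ\subset Y$ and $X\cap B(p,12r)\subset V$.

The substitution $x=p+r\tilde x$, with $f$ divided by $r^2$ and $T$ divided by $r$, preserves the problem, pseudomonotonicity and the algorithm. We may therefore assume that

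$$Q\subset X,\qquad h_0=0\ \text{ on }X\cap B(0,12).$$

*The mapping.* Define a linear map $L$ on $H_0$ by $Le_1=-e_2$ and $Le_2=e_1$. For $x=x'+x''\in H_0\oplus H_1$, put

$$A_0x=Lx'+x''-Nx'',\qquad Ax=A_0x+x-P_{B(0,3)}x.$$

Both mappings are monotone and Lipschitz, and they vanish at $0$. The Lipschitz constant of $A_0$ is at most $2$. Consequently,

$$\langle Ay,y-x\rangle\ge(\|y\|-3)^2-6\|y\|>0\qquad(\|x\|\le3,\ \|y\|\ge12).\tag{6.4}$$

The curve $u(t)=\cos t\,e_1+\sin t\,e_2+q(t)$ lies in $Q\cap B(0,\sqrt2)$ and solves $u'=-A_0u=-Au$. Thus $\|u'\|\le3$ and $u'$ is $6$-Lipschitz, which gives

$$\|u(s)-u(t)+(s-t)Au(t)\|\le3(s-t)^2\qquad(s,t\ge0).\tag{6.5}$$

Define

$$\theta(x)=\min\Big\{1,\ \inf_{t\ge0}\Big[e^{-t}+\max\{0,\|x-u(t)\|-\tfrac12\}\Big]\Big\}.$$

This function is $1$-Lipschitz and equals $1$ when $\|x\|\ge3$.

If $K\subset H$ is compact, then (6.1), applied to a finite net of $K$, gives $t_K$ with $\operatorname{dist}(u(t),K)\ge\frac34$ for $t\ge t_K$. Hence

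$$\theta(x)\ge\min\{\tfrac18,e^{-t_K}\}\qquad\text{whenever }\operatorname{dist}(x,K)\le\tfrac18.\tag{6.6}$$

In particular, $\theta>0$ everywhere.

Choose $\bar\gamma>0$ with $12\bar\gamma/R_1+3\bar\gamma^2\le\frac18$, put $\eta=\bar\gamma/\mu_+$, and set

$$Tx=-a+\eta\,\theta(x)Ax.$$

The mapping $T$ is Lipschitz, because $\theta$ is constant outside a ball on which $A$ is bounded. For $x,y\in X$,

$$F(x,y)=\eta\,\theta(x)\langle Ax,y-x\rangle+h_0(y)-h_0(x).$$

To verify pseudomonotonicity with respect to $f$, consider three cases.

- Both points have norm at most $12$. Then $h_0$ vanishes at both, and the implication follows from $\theta>0$ and the monotonicity of $A$.
- Both points have norm at least $3$. Then $\theta=1$ at both, so $F(x,y)+F(y,x)\le0$.
- One norm is below $3$ and the other is above $12$. By (6.4), either $F(x,y)<0$ or $F(y,x)<0$, and in either event the implication holds.

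Since $F(0,y)=h_0(y)\ge0$, we have $0\in S$. If $x\in S=M$, then $F(y,x)\le0$ for every $y$ in the unit disk of $H_0$. This gives $\langle Ly,x\rangle\le0$ for all such $y$, and so

$$S\subset H_1.\tag{6.7}$$

*The iterates.* Take $z^0=u(0)$ and consider a run as in the statement. Put

$$\gamma_k=\eta\mu_k\theta(x^k)\in(0,\bar\gamma],\qquad t_0=0,\qquad t_{k+1}=t_k+\rho_k\gamma_k,\qquad\tau_k=t_k+\gamma_k.$$

Let $J_k=(I+\gamma_kA+\mu_k\partial h_0)^{-1}$. Exactness of the step gives $x^k=J_kz^k$. As $J_k$ is firmly nonexpansive, $(1-\rho_k)I+\rho_kJ_k$ is nonexpansive.

Since $0\in\partial h_0(u(\tau_k))$, the point $\tilde u=u(\tau_k)+\gamma_kAu(\tau_k)$ satisfies $J_k\tilde u=u(\tau_k)$. By (6.5),

$$\|\tilde u-u(t_k)\|\le3\gamma_k^2,\qquad\|(1-\rho_k)\tilde u+\rho_kJ_k\tilde u-u(t_{k+1})\|\le3\gamma_k^2.$$

Writing $E_k=\|z^k-u(t_k)\|$, we obtain $E_0=0$ and

$$\|x^k-u(\tau_k)\|\le E_k+3\gamma_k^2,\qquad E_{k+1}\le E_k+6\gamma_k^2.\tag{6.8}$$

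We claim that, for every $k$,

$$E_k\le\tfrac18,\qquad\|x^k-u(\tau_k)\|\le\tfrac18.\tag{6.9}$$

Suppose this holds for all $j<k$. Then $\theta(x^j)\le e^{-\tau_j}\le e^{-t_{j+1}/2}$ for $j<k$, and hence

$$\sum_{j<k}\gamma_j^2\le\frac{\bar\gamma}{R_1}\sum_{j<k}(t_{j+1}-t_j)e^{-t_{j+1}/2}\le\frac{2\bar\gamma}{R_1}.$$

Now (6.8) and the choice of $\bar\gamma$ give (6.9) at index $k$, which completes the induction.

By (6.9), the $H_0$-components of $x^k$ and $z^k$ have norm at least $\frac78$. In view of (6.7), the run never stops. Since $H_0$ is finite-dimensional, no weak accumulation point lies in $S$.

If $\{t_k\}$ were bounded, then $\gamma_k\to0$, and so $\theta(x^k)\to0$. This contradicts (6.6), because by (6.9) every $x^k$ would lie within $\frac18$ of a fixed compact arc of $u$. Thus $t_k\to\infty$, with increments at most $2\bar\gamma<\frac1{24}$. By (6.9), each of $\langle z^k,e_1\rangle$ and $\langle x^k,e_1\rangle$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$. So neither sequence converges weakly. ∎

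**Corollary 6.1.** Let $X\subset\operatorname{int}(\operatorname{dom}f)$. The following statements are equivalent.

(i) Whenever (A₁)–(A₃) hold and $T$ is pseudomonotone with respect to $f$, every infinite run of Algorithm 3.1 converges weakly to a solution.

(ii) Statement (i) holds for single-valued Lipschitz $T$, exact steps and $\mu_k=\rho_k=1$.

(iii) Either $f$ is nowhere affine on $X$, or $X$ is boundedly compact.

*Proof.* Clearly (i) implies (ii). Theorem 6.1 shows that (ii) implies (iii), since the exact runs considered there exist by Theorem 3.1. Finally, (iii) implies (i) by cases (a) and (c) of Theorem 5.2 and Lemma 2.2(i). ∎
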